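# Finite determinacy of metric subregularity for definable multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric subregularity of an inclusion $0\in g(x)-F(x)$ can be destroyed by perturbations of $g$ that vanish to infinite order, so no test based on derivatives of $g$ settles every case. We determine how many cases remain at each order. Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed and definable in an o-minimal structure, for instance semialgebraic; no convexity is assumed. Outside a set of $k$-jets of codimension at least $n+k$, the $k$-jet of $g$ decides whether the inclusion is metrically subregular, and gives its exact modulus by a point-based formula. The codimension is sharp for all $n,m,k$. Consequently, in a generic smooth family with $p$ parameters, the derivatives of order at most $p+1$ decide subregularity at every solution of every member, and order $p$ does not suffice in general. With larger orders, the same holds for Hölder subregularity of rational order and for KKT systems with definable convex constraint sets. Without definability the result on families fails, even for a convex set in the plane.

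**Key Words.** Metric subregularity, error bound, finite determinacy, o-minimal structure, transversality.

**AMS subject classifications.** 49J53, 90C31, 58K40, 03C64

## 1 Introduction

Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a closed multifunction, that is, one with closed graph, and let $g$ be a $C^1$ mapping. Norms are Euclidean, and $d(x,\emptyset)=+\infty$. Consider the inclusion

$$0\in G(x):=g(x)-F(x). \tag{1}$$

The multifunction $G$ is *metrically subregular* at a solution $\bar x$ if, for some $\tau>0$,

$$d(x,G^{-1}(0))\le\tau\, d(g(x),F(x))\quad\text{for all } x \text{ near }\bar x. \tag{2}$$

The infimum of these $\tau$ is the *modulus* $\operatorname{subreg}G(\bar x)$. It equals $+\infty$ when subregularity fails. Inequality (2) underlies multiplier rules, exact penalties and convergence rates, and one would like to read it off from the derivatives of $g$ at $\bar x$.

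Gfrerer [8] gave a first order point-based condition for (2), and a second order condition when $F$ is a constant convex set. Ngai and Tinh [15] sharpened the first and extended the second to convex multifunctions. Both papers also show that, when their first order condition fails, subregularity is lost under some perturbation that is negligible to first order. Directional conditions appear in [9], sufficient conditions of higher order in [1], slope criteria in [13], and estimates for the size of a destructive perturbation in [4].

Every test based on derivatives must leave some cases open. The constraint $0\le0$ is subregular, the constraint $e^{-1/x^2}\le0$ is not, and the two have the same Taylor series at the origin. It is therefore natural to ask whether passing to higher orders eventually settles almost all of the degenerate cases, and which order is needed.

Let $\mathcal P_k$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree at most $k$, and put $J^k=\mathbb R^n\times\mathcal P_k$. The *$k$-jet* of $g$ at $x$ is $j^kg(x)=(x,P)$, where $P$ is the Taylor polynomial of $v\mapsto g(x+v)$ at $0$. A *realization* of $(\bar x,P)\in J^k$ is a $C^k$ mapping near $\bar x$ with this jet. For $k\ge1$, a jet with $P(0)\in F(\bar x)$ is called *decisive* if all its realizations give the same value of $\operatorname{subreg}G(\bar x)$, finite or not. Otherwise it is *indecisive*.

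Our main result, Theorem 5, concerns closed multifunctions that are definable in an o-minimal structure on the real field. This class contains semidefinite and exponential cone constraints, complementarity and rank constraints, and normal cone mappings of closed semialgebraic sets. For every such $F$:

*the indecisive $k$-jets lie in a definable subset of $J^k$ of codimension at least $n+k$.*

On decisive jets the modulus is given by the point-based formula (4). It follows that order $p+1$ is enough throughout a generic $p$-parameter family (Theorem 8), whatever the dimensions and however complicated $F$ is. In particular, second order information is conclusive in generic one-parameter families. For generic $g$, order $m+1$ is conclusive at every solution of $y\in g(x)-F(x)$, for every $y$. These orders are optimal (Proposition 9), and definability cannot be replaced by convexity (Proposition 10). Section 5 treats Hölder subregularity and KKT systems, with orders that we do not claim to be optimal.

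The question, and the method of gaining one codimension at a time, come from singularity theory: Thom's stabilization theorem [16], the theory of sufficient jets [2, 14], and Tougeron's finite determinacy "in general" [17]. Those results concern the topological or smooth type of a mapping or of its zero set. Tougeron's theorem gives the qualitative part of ours for equations, with an unspecified order. It does not apply to a general graph $F$, and topological type does not control (2). In optimization, the genericity theorems [3, 6, 11] describe almost every member of a family, whereas we describe every member. The classification [12] does so for one-parameter families of nonlinear programs.

The proof has two steps. We first show that, once $Dg(\bar x)$ is fixed, the modulus depends only on which sets of an explicit family are met by the graph of $g$ near $\bar x$. We then show that, for a definable family, this information is determined by a generic jet.

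## 2 Metric subregularity and obstructed points

In this section $F$ is an arbitrary closed multifunction.

**Definition 1** *Let $L:\mathbb R^n\to\mathbb R^m$ be linear and let $\kappa,\theta>0$. A point $(x,z)$ is $(L,\kappa,\theta)$-obstructed if $e:=d(z,F(x))$ is finite and positive, and*

$$d\big(z+L(x'-x),F(x')\big)>\theta e\quad\text{whenever } \|x'-x\|\le\kappa e. \tag{3}$$

Thus no step of length at most $\kappa e$ reduces the linearized residual to $\theta e$. The definition does not involve $g$. The next lemma rests on the iteration of Graves [10].

**Lemma 2** *Let $g$ be $C^1$ near a solution $\bar x$ of (1), and put $L=Dg(\bar x)$.*

*(i). Suppose that $x_j\to\bar x$, that $(L_j,\kappa_j,\theta_j)\to(L,\kappa,\theta)$ with $\kappa,\theta>0$, and that $(x_j,g(x_j))$ is $(L_j,\kappa_j,\theta_j)$-obstructed. Then $\operatorname{subreg}G(\bar x)\ge\kappa$.*

*(ii). If $0<\kappa<\operatorname{subreg}G(\bar x)$, there are $\theta>0$ and $x_j\to\bar x$ such that every $(x_j,g(x_j))$ is $(L,\kappa,\theta)$-obstructed.*

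*Proof.* (i). Suppose that (2) holds with some $\tau<\kappa$. Put $e_j=d(g(x_j),F(x_j))$, and let $x_j'$ be a solution nearest to $x_j$. Then $x_j'\to\bar x$, and $\|x_j'-x_j\|\le\tau e_j\le\kappa_je_j$ for large $j$. Since $g(x_j')\in F(x_j')$,

$$d\big(g(x_j)+L_j(x_j'-x_j),F(x_j')\big)\le\|g(x_j)+L_j(x_j'-x_j)-g(x_j')\|=o(e_j).$$

This contradicts (3).

(ii). Choose $\theta\in(0,1/2)$ with $\tau:=\kappa/(1-2\theta)<\operatorname{subreg}G(\bar x)$. If there is no such sequence, then on some ball $B(\bar x,2\delta)$ no point $(x,g(x))$ is $(L,\kappa,\theta)$-obstructed. We may also assume that $g-L$ is $(\theta/\kappa)$-Lipschitz on this ball.

Let $x_0\in B(\bar x,\delta)$ and $e_0=d(g(x_0),F(x_0))$. If $\tau e_0\ge\|x_0-\bar x\|$, then (2) holds at $x_0$. Otherwise the failure of (3) yields, as long as $e_i>0$, points $x_{i+1}$ with

$$\|x_{i+1}-x_i\|\le\kappa e_i,\qquad e_{i+1}:=d(g(x_{i+1}),F(x_{i+1}))\le 2\theta e_i.$$

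The total length of the steps is at most $\tau e_0<\delta$, so the iterates stay in $B(\bar x,2\delta)$. They stop at, or converge to, a point that solves (1), because $F$ is closed. Hence (2) holds with this $\tau$, a contradiction. □

For $k\ge1$ and $(\bar x,P)\in J^k$ with $P(0)\in F(\bar x)$, define

$$\sigma_k(\bar x,P):=\sup\left\{\kappa>0:\begin{array}{l}\text{for some }\theta>0\text{ there are }(DP(0),\kappa,\theta)\text{-obstructed points }(x_j,z_j)\\ \text{with }\bar x\ne x_j\to\bar x\text{ and }z_j-P(x_j-\bar x)=o(\|x_j-\bar x\|^k)\end{array}\right\}, \tag{4}$$

where $\sup\emptyset=0$.

**Theorem 3** *The number $\sigma_k(\bar x,P)$ is the maximum of $\operatorname{subreg}(g-F)(\bar x)$ over all realizations $g$ of $(\bar x,P)$. In particular, it is the modulus of every realization of a decisive jet.*

*Proof.* By Lemma 2(ii), no realization has a larger modulus. Suppose that $\sigma_k(\bar x,P)>0$, and take pairs $(\kappa_i,\theta_i)$ admissible in (4) with $\kappa_i\to\sigma_k(\bar x,P)$. By a diagonal choice we find points $(x_j,z_j)$ such that, with $\rho_j=\|x_j-\bar x\|$,

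$$0<\rho_{j+1}<\rho_j/4,\qquad \|z_j-P(x_j-\bar x)\|\le\rho_j^k/j,$$

and such that, for each $i$, infinitely many of them are $(DP(0),\kappa_i,\theta_i)$-obstructed. Let $\beta$ be a $C^\infty$ function supported in the unit ball with $\beta(0)=1$, and set

$$g(x)=P(x-\bar x)+\sum_j\beta\big(2(x-x_j)/\rho_j\big)\big(z_j-P(x_j-\bar x)\big).$$

The summands have disjoint supports. For $a\le k$, the derivatives of order $a$ of the $j$-th summand are $O(\rho_j^{k-a}/j)$. Hence $g$ is a realization, and $g(x_j)=z_j$. By Lemma 2(i), its modulus is at least $\kappa_i$ for every $i$. □

**Remark 4** The perturbation above is of the kind used for $k=1$ in [8] and in [15, Theorem 1]. By Theorem 3, any condition on the $k$-jet that guarantees subregularity for all $C^k$ mappings implies $\sigma_k<\infty$. For $k=2$ this applies to the finite dimensional case of the second order conditions of [8] and [15, Theorem 13]. The harder question is when $\sigma_k<\infty$ is also *necessary* for a given $g$.

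## 3 Higher order characterizations of the metric subregularity

Fix an o-minimal structure on the real field. We use the following facts from [5, Chapters 3, 4, 6 and 7].

- Every definable family of nonempty sets has a definable selection.
- For each finite $s$, finitely many definable sets can be partitioned by a cylindrical decomposition into $C^s$ cells, on which given definable mappings are continuous.
- The projections and sections of $C^s$ cells are $C^s$ cells. A cell projects submersively onto its image, and this projection has a continuous section through each of its points.
- A definable set of measure zero has positive codimension. The dimension of a definable set is at most that of its projection plus the largest dimension of a fibre.

**Theorem 5** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed and definable, and let $k\ge1$.*

*(i). Fix any $(k-1)$-jet. The homogeneous terms of degree $k$ that extend it to an indecisive $k$-jet lie in a definable set of positive codimension.*

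*(ii). All indecisive $k$-jets lie in a definable set $\Sigma_k\subset J^k$ of codimension at least $n+k$.*

*Consequently, if $g$ is $C^k$ near a solution $\bar x$ of (1) and $j^kg(\bar x)\notin\Sigma_k$, then*

$$\operatorname{subreg}G(\bar x)=\sigma_k(j^kg(\bar x)).$$

*In particular, $G$ is then metrically subregular at $\bar x$ if and only if $\sigma_k(j^kg(\bar x))<\infty$.*

For a simple illustration, take $F\equiv\mathbb R_-$ and a homogeneous polynomial $P$ of degree $k\ge2$. With $L=0$, the obstructed points are those with $z>0$. So $\sigma_k(0,P)=0$ if $P<0$ on the unit sphere, and $\sigma_k(0,P)=\infty$ otherwise. The jet is indecisive exactly when the maximum of $P$ on the sphere is $0$.

We deduce the theorem from a statement about arbitrary definable sets of jets. Let $r\ge0$ and $W\subset J^r\times\mathbb R^l$. For $g$ of class $C^r$ near $\bar x$, put

$$\Lambda_W(g,\bar x):=\{\lambda:\ (j^rg(x_i),\lambda_i)\in W\text{ for some sequence }(x_i,\lambda_i)\to(\bar x,\lambda)\}.$$

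A jet of order greater than $r$ is *$W$-decisive* if this set is the same for all its realizations.

**Proposition 6** *Let $W\subset J^r\times\mathbb R^l$ be definable.*

*(a). The $(r+1)$-jets that are not $W$-decisive lie in a definable set of codimension at least $n+1$.*

*(b). For $d\ge\max\{r,1\}$, the $(d+r)$-jets that are not $W$-decisive lie in a definable set all of whose fibres over $J^{d-1}$ have positive codimension.*

*(c). For $k\ge1$, the jets of order $(r+1)k$ that are not $W$-decisive lie in a definable set of codimension at least $n+k$.*

The proof uses the following lemma. It says that a transversal intersection with the limit of a definable family survives every continuous perturbation that tends to zero. The sets of the family may be arbitrarily thin.

**Lemma 7** *Let $V$ be a definable set of points $(b,u,w,\lambda,\rho)$ with $w\in\mathbb R^M$ and $\rho>0$. Let $V_b$ be its section at $b$, and put*

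$$E_b:=\{(u,w,\lambda):\ (u,w,\lambda,0)\in\operatorname{cl}V_b\}.$$

*For every $s\ge1$ there is a $C^s$ cell decomposition $\mathcal T$ of the $(b,u,w)$-space with the following property.*

*Let $(u_0,w_0,\lambda_0)\in E_b$ and $(b,u_0,w_0)\in T\in\mathcal T$. Let $f(u,\rho)\in\mathbb R^M$ be continuous for $u$ near $u_0$ and small $\rho>0$, and suppose that it converges uniformly, as $\rho\downarrow0$, to a $C^1$ mapping $f_0(u)$. If the graph of $f_0$ passes through $(u_0,w_0)$ transversally to $T_b$, then there are $(u_i,\lambda_i,\rho_i)\to(u_0,\lambda_0,0)$ with*

$$(u_i,f(u_i,\rho_i),\lambda_i,\rho_i)\in V_b.$$

*Proof.* Write $\zeta=(u,w,\lambda)$. The set $E=\{(b,\zeta):\zeta\in E_b\}$ is definable. Choose a definable mapping $\Phi$ on $E\times(0,1)$ with

$$\Phi(b,\zeta,\varepsilon)\in V_b,\qquad\|\Phi(b,\zeta,\varepsilon)-(\zeta,0)\|<\varepsilon. \tag{5}$$

Take a $C^s$ cell decomposition of the $(b,\zeta,\varepsilon)$-space that partitions $E\times(0,1)$, with $\Phi$ continuous on each cell of this set. It induces decompositions of the $(b,\zeta)$-space and of the $(b,u,w)$-space. Let $\mathcal T$ be the latter.

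Let $D\subset E$ be the cell containing $(b,u_0,w_0,\lambda_0)$. It projects onto $T$. The lowest cell in $D\times(0,1)$ has the form $\{0<\varepsilon<\alpha(b,\zeta)\}$, where $\alpha$ is continuous and positive on $D$. The mapping $\Phi$ is continuous on this cell.

By transversality, the restriction of $(u,w)\mapsto w-f_0(u)$ to $T_b$ is a submersion at $(u_0,w_0)$, so it has a continuous local right inverse. Compose this with a section of $D\to T$ through the given point. We obtain a continuous mapping $v\mapsto\zeta(v)=(u(v),w(v),\lambda(v))\in D_b$, defined near $0\in\mathbb R^M$, with

$$\zeta(0)=(u_0,w_0,\lambda_0),\qquad w(v)-f_0(u(v))=v.$$

Fix a small $\delta>0$. For all small $\varepsilon$, the mapping

$$v\mapsto\Phi(b,\zeta(v),\varepsilon)=:(u_\varepsilon,w_\varepsilon,\lambda_\varepsilon,\rho_\varepsilon)(v)$$

is continuous on the ball $\|v\|\le\delta$, since $\alpha$ has a positive minimum on the image of this ball. By (5), the continuous mappings

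$$\psi_\varepsilon(v):=w_\varepsilon(v)-f(u_\varepsilon(v),\rho_\varepsilon(v))$$

converge uniformly to the identity as $\varepsilon\downarrow0$. For small $\varepsilon$, Brouwer's theorem applied to $v\mapsto v-\psi_\varepsilon(v)$ gives a zero of $\psi_\varepsilon$ in the ball. Such a zero provides a point of $V_b$ of the required form. Taking $\delta_i\downarrow0$ and sufficiently small $\varepsilon_i\downarrow0$ completes the proof. □

*Proof of Proposition 6.* (a). Apply Lemma 7 without the parameter $b$, with $(u,w)=(x,P)\in J^r$ and $V=W\times(0,\infty)$. List the coefficients of $P$ by increasing degree. For $g$ of class $C^{r+1}$, let $f=f_0$ be the mapping that sends $x$ to the Taylor polynomial of order $r$ at $x$. If its graph is transversal at $j^rg(\bar x)$ to the cell $T$ containing this jet, the lemma gives

$$\Lambda_W(g,\bar x)=\{\lambda:\ (j^rg(\bar x),\lambda)\in\operatorname{cl}W\}.$$

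The transversality depends only on $j^{r+1}g(\bar x)$. It therefore suffices to bound the dimension of the set of jets for which it fails.

For such a jet, a nonzero covector $\xi$ on $J^r$ annihilates the tangent spaces of both $T$ and the graph. Since the graph projects onto the $x$-space, $\xi$ involves some coefficient of $P$. Let $i\in\{0,\dots,r\}$ be the highest degree involved. Then $\xi$ is a covector on $J^i$, and its restriction $\xi_i$ to the space $\mathcal H_i$ of homogeneous mappings of degree $i$ is nonzero. It is conormal to the projection $T^i\subset J^i$ of $T$, because $T\to T^i$ is a submersion.

The pairs formed by a point of $T^i$ and a unit conormal at that point make up a definable set of dimension at most $\dim J^i-1$. Fix such a pair with $\xi_i\ne0$. The condition that $\xi$ annihilate the tangent space of the graph of $j^ig$ consists of $n$ affine equations for the next Taylor term $P_{i+1}\in\mathcal H_{i+1}$. Their linear parts are

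$$\xi_i(\partial_1P_{i+1}),\ \dots,\ \xi_i(\partial_nP_{i+1}).$$

These are independent, since differentiation in any nonzero direction maps $\mathcal H_{i+1}$ onto $\mathcal H_i$. Hence the $(i+1)$-jets concerned lie in a definable set of dimension at most

$$\dim J^i-1+\dim\mathcal H_{i+1}-n=\dim J^{i+1}-(n+1).$$

Taking preimages in $J^{r+1}$, and the finite union over $T$ and $i$, proves (a).

(b). Write a jet of order $d+r$ as $(b,\mathbf p)$, where $b=(\bar x,P')\in J^{d-1}$ and $\mathbf p=(P_d,\dots,P_{d+r})$ lists the remaining homogeneous terms. Let $g$ be a realization. On the half-space $x_n>\bar x_n$ use the coordinates

$$x=\bar x+\rho(u,1),\qquad\rho>0,\quad u\in\mathbb R^{n-1},$$

and put

$$H(\rho,u)=\rho^{-d}\big[g(\bar x+\rho(u,1))-P'(\rho(u,1))\big],\qquad f(u,\rho)=\big(\partial_\rho^a\partial_u^\gamma H(\rho,u)\big)_{a+|\gamma|\le r}.$$

By Taylor's formula, $H=\sum_{a=0}^r\rho^aP_{d+a}(u,1)+R$, where $\partial_\rho^a\partial_u^\gamma R=o(\rho^{r-a})$ for $a+|\gamma|\le r$, uniformly for bounded $u$. Thus $f(\cdot,\rho)$ converges, uniformly on bounded sets, to

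$$f_{\mathbf p}(u)=\big(a!\,\partial_u^\gamma P_{d+a}(u,1)\big)_{a+|\gamma|\le r}. \tag{6}$$

The polynomial $P_{d+a}(\cdot,1)$ is an arbitrary one of degree at most $d+a$, and $d\ge r$. So for each $u$ the linear mapping $\mathbf p\mapsto f_{\mathbf p}(u)$ is surjective.

The chain rule gives a semialgebraic mapping $\mathcal J$, independent of $g$, such that

$$j^rg(\bar x+\rho(u,1))=\mathcal J(b,u,f(u,\rho),\rho).$$

Apply Lemma 7, with $s$ large enough for Sard's theorem below, to

$$V=\{(b,u,w,\lambda,\rho):\ \rho>0,\ (\mathcal J(b,u,w,\rho),\lambda)\in W\}.$$

Call $(b,\mathbf p)$ *bad* if the graph of $f_{\mathbf p}$ is not transversal to some $T_b$, $T\in\mathcal T$. The bad jets form a definable set. For fixed $b$ and $T$, the surjectivity just noted shows that

$$\{(u,w,\mathbf p):\ (u,w)\in T_b,\ w=f_{\mathbf p}(u)\}$$

is a $C^s$ manifold. Transversality to $T_b$ fails exactly at the critical values of its projection to the $\mathbf p$-space. By Sard's theorem the bad $\mathbf p$ form a null set, and hence a set of positive codimension.

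Repeat the construction for each of the $2n$ half-spaces $\pm(x_i-\bar x_i)>0$, and let $(b,\mathbf p)$ be bad for none of them. We claim that $\Lambda_W(g,\bar x)$ is the union of the set

$$\operatorname{cl}\{\lambda:\ (j^rg(\bar x),\lambda)\in W\} \tag{7}$$

and the $2n$ sets, one for each half-space,

$$\{\lambda:\ (u,f_{\mathbf p}(u),\lambda)\in E_b\text{ for some }u\}. \tag{8}$$

The set (7) is contained in $\Lambda_W(g,\bar x)$ by definition, and the sets (8) are contained in it by Lemma 7. Conversely, take a sequence $(x_i,\lambda_i)\to(\bar x,\lambda)$ as in the definition of $\Lambda_W$. If $x_i=\bar x$ infinitely often, then $\lambda$ belongs to (7). Otherwise, along a subsequence, the same coordinate of $x_i-\bar x$ has the largest absolute value and a constant sign. In the corresponding half-space the coordinates $u_i$ are bounded and $\rho_i\to0$. Passing to a limit in (6) shows that $\lambda$ belongs to (8).

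This proves the claim. The sets (7) and (8) depend only on $(b,\mathbf p)$, so this jet is $W$-decisive.

(c). The case $k=1$ is (a). Suppose that $\Sigma\subset J^N$, with $N=(r+1)k$, has been found. Apply (b) with $d=N+1$, so that $d+r=(r+1)(k+1)$. Every extension of a $W$-decisive jet is $W$-decisive. Hence a jet of order $d+r$ that is not $W$-decisive lies both over $\Sigma$ and in the set given by (b). The intersection of these two sets has codimension at least $n+k+1$. □

*Proof of Theorem 5.* Take $r=0$. Let $W$ consist of the points $(x,z,L,\kappa,\theta)$ such that $(x,z)$ is $(L,\kappa,\theta)$-obstructed. It is definable by (3). Lemma 2 gives

$$\operatorname{subreg}G(\bar x)=\sup\{\kappa>0:\ (Dg(\bar x),\kappa,\theta)\in\Lambda_W(g,\bar x)\text{ for some }\theta>0\}. \tag{9}$$

So every $W$-decisive jet with $P(0)\in F(\bar x)$ is decisive. Assertions (i) and (ii) are now parts (b) and (c) of Proposition 6. The formula for the modulus follows from Theorem 3. □

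## 4 Metric subregularity in generic families

**Theorem 8** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed and definable, and let $(t,x)\mapsto g_t(x)$ be of class $C^{p+2}$ on $\mathbb R^p\times\mathbb R^n$. For almost every $Q\in\mathcal P_{p+1}$, the inclusions*

$$0\in g_t(x)+Q(x)-F(x),\qquad t\in\mathbb R^p,$$

*have the following properties.*

*(i). For every $t$ and every solution $x$, the $(p+1)$-jet of $g_t+Q$ at $x$ is decisive, and the modulus is $\sigma_{p+1}$ of this jet.*

*(ii). For $1\le k\le p$, the parameters $t$ for which some solution has an indecisive $k$-jet form a set of Hausdorff dimension at most $p-k$.*

*In particular, if $g$ is $C^{m+2}$, then for almost every $Q\in\mathcal P_{m+1}$ the $(m+1)$-jet is decisive at every solution of $y\in g(x)+Q(x)-F(x)$, for every $y\in\mathbb R^m$.*

*Proof.* Put $N=p+1$ and $\Delta=\dim\mathcal P_N$. For $k\le N$, the preimage $\Sigma\subset J^N$ of $\Sigma_k$ is a finite union of $C^1$ manifolds of dimension at most $\Delta-k$.

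Given $t$ and $(x,P)\in J^N$, there is exactly one $Q\in\mathcal P_N$ with $j^N(g_t+Q)(x)=(x,P)$. It depends on $(t,x,P)$ in a $C^1$ way. Therefore the set

$$S_k=\{(t,Q):\ j^k(g_t+Q)(x)\in\Sigma_k\text{ for some }x\}$$

is a $C^1$ image of $\mathbb R^p\times\Sigma$. It has $\sigma$-finite Hausdorff measure in dimension $\Delta+p-k$.

For $k=p+1$, its projection to $\mathcal P_N$ is null, which proves (i). For $k\le p$, the coarea inequality [7, 2.10.25] shows that almost every section of $S_k$ at $Q$ has $\sigma$-finite Hausdorff measure in dimension $p-k$. This proves (ii). The last assertion concerns the family $g_y=g-y$. □

The next proposition shows that these bounds are attained, even if one asks only whether subregularity holds and ignores the modulus. Call a jet *ambiguous* if it has both a subregular and a non-subregular realization.

**Proposition 9** *In each of the following statements, $F$ can be chosen with a convex polyhedral graph.*

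*(i). For all $n,m,k\ge1$, there is an $F$ whose ambiguous $k$-jets contain a linear subspace of $J^k$ of codimension $n+k$.*

*(ii). For all $n,m,p\ge1$, there are an $F$ and a nonempty open set of smooth $p$-parameter families, each of which has an ambiguous $p$-jet at some solution.*

*(iii). For $n=m$, there are an $F$ and a nonempty open set of smooth mappings $g$, for each of which some solution of some inclusion $y\in g(x)-F(x)$ has an ambiguous $m$-jet.*

*Proof.* (i). Let $F(x)=\mathbb R_-\times\mathbb R^{m-1}$ on the $x_1$-axis, and $F(x)=\emptyset$ elsewhere. Consider the jets $(\bar x,P)$ such that $\bar x$ lies on the axis and the first component of $P$ vanishes on the axis. These are $(n-1)+(k+1)$ linear conditions. The realization $P(x-\bar x)$ is subregular, because every point of the axis is a solution. Adding $(x_1-\bar x_1)^{2k}$ to its first component gives a realization that is not subregular.

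(ii). Keep the same $F$, and take a family with first component

$$g_t^1(x)=x_1^{p+1}+\sum_{i=1}^pt_ix_1^{i-1}.$$

The $p+1$ equations $\partial_1^ig^1_t(x_1,0,\dots,0)=0$, $0\le i\le p$, have a nondegenerate solution at $(t,x_1)=0$. This solution persists under perturbations of the family that are small in $C^{p+1}$. The $p$-jet there is ambiguous by (i).

(iii). Let $F\equiv\{0\}^{m-1}\times\mathbb R_-$, and let $g$ be smooth and $C^{m+1}$-close, near the origin, to

$$x\mapsto\Big(x_1,\dots,x_{m-1},\ x_m^{m+1}+\sum_{i=1}^{m-1}x_ix_m^i\Big).$$

In the local coordinates $\xi=(\xi',\xi_m)=(g^1,\dots,g^{m-1},x_m)$ we have $g=(\xi',\varphi(\xi))$. As in (ii), the equations $\partial_m^i\varphi=0$, $1\le i\le m$, have a solution $\bar\xi$. Take $y=g(\bar\xi)$.

Subtracting $\varphi(\bar\xi',\xi_m)-\varphi(\bar\xi)$ from $\varphi$ does not change the $m$-jet at $\bar\xi$. The solution set becomes the curve $\xi'=\bar\xi'$, and the residual is at least $\|\xi'-\bar\xi'\|$. So this realization is subregular. Adding $(\xi_m-\bar\xi_m)^{2m}$ to its last component gives one that is not. □

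For the smooth-convex systems of [8, 15] without definability, no finite order suffices throughout a generic family.

**Proposition 10** *There is a closed convex set $C\subset\mathbb R^2$ with the following property. Let $g:\mathbb R\to\mathbb R^2$ be $C^\infty$ and sufficiently $C^2$-close on $[-3,3]$ to $x\mapsto(x,x^2)$. Then there are $y$ and a solution $\bar x$ such that $g-y-C$ is metrically subregular at $\bar x$, while $\tilde g-y-C$ is not, for some $C^\infty$ mapping $\tilde g$ with the same Taylor series at $\bar x$.*

*Proof.* Let $(r_i)_{i\ge1}$ enumerate the rationals in $[-3,3]$. Put $f(u)=\sum_i2^{-i}|u-r_i|$ and $C=\operatorname{epi}f$. The function $f$ is convex and $1$-Lipschitz, with a kink at each $r_i$. After a smooth change of the variable, $g(x)=(x,\gamma(x))$ on $[-2,2]$, with $\gamma''>0$, $\gamma'(-2)<-1$ and $\gamma'(2)>1$. For $|a|<1$, put

$$\psi_a(x)=f(x-a)-\gamma(x),\qquad v(a)=\max_{[-2,2]}\psi_a,$$

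and let $M(a)$ be the set of maximizers.

Each $x\in M(a)$ is an interior point. The function $f$ has no kink at $x-a$, and $f'(x-a)=\gamma'(x)$. Moreover $v$ is convex and $-\gamma'(x)\in\partial v(a)$. Since $\gamma'$ is injective, $M(a)$ is a singleton outside a countable set of values of $a$.

This exceptional set is dense. Otherwise $M(a)=\{x(a)\}$ on an interval, with $x(a)$ continuous. Then $x(a)-a$ avoids the dense set of kinks, so it equals a constant $u$. This gives $\gamma'(u+a)=f'(u)$ on the interval, which is impossible.

Enumerate the exceptional set as $(a_j)$, and let $\delta_j=\operatorname{diam}M(a_j)>0$. By Baire's theorem there is a non-exceptional $a$ such that

$$|a-a_j|<\min\{1/j,(\delta_j/2)^j\}$$

for infinitely many $j$. Write $M(a)=\{\bar x\}$. For these $j$, choose $x_j\in M(a_j)$ with $|x_j-\bar x|\ge\delta_j/2$. Then $x_j\to\bar x$, and

$$v(a)-\psi_a(x_j)\le2|a-a_j|<2|x_j-\bar x|^j. \tag{10}$$

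Take $y=(a,-v(a))$. The inclusion $g(x)-y\in C$ means $\psi_a(x)\le v(a)$. It holds on all of $[-2,2]$, so it is subregular at $\bar x$.

Pass to a subsequence along which $|x_j-\bar x|$ decreases by a factor greater than $4$ at each step. A sum of bumps, as in Theorem 3, gives a $C^\infty$ function $h$ that is flat at $\bar x$ and satisfies $h(x_j)=2|x_j-\bar x|^j$. For $\tilde g=(x,\gamma-h)$, the inclusion becomes

$$\chi(x):=\psi_a(x)-v(a)+h(x)\le0.$$

By (10), $\chi(x_j)>0$. A convex function is strictly differentiable wherever it is differentiable, so $\chi$ has strict derivative $0$ at $\bar x$. If $x_j'$ is a solution nearest to $x_j$, then

$$0<d(\tilde g(x_j)-y,C)\le\chi(x_j)-\chi(x_j')=o(|x_j-x_j'|).$$

Thus (2) fails for $\tilde g$. □

## 5 Hölder subregularity and KKT systems

Proposition 6 with $r>0$ covers two further situations. For $0<q<1$, let $\operatorname{subreg}_qG(\bar x)$ be the infimum of the $\tau$ for which (2) holds with the residual raised to the power $q$.

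**Theorem 11** *In each of the following cases, and for every $k\ge1$, the stated quantity is determined by the jet of order $(r+1)k$ of $g$ at $\bar x$, for all jets outside a definable set of codimension at least $n+k$.*

*(i). The quantity is $\operatorname{subreg}_q(g-F)(\bar x)$ at a solution $\bar x$. Here $F$ is closed and definable, $q\in(0,1)$ is rational, and $r=\lfloor1/q\rfloor$.*

*(ii). The quantity is the subregularity modulus of*

$$(x,\mu)\mapsto\Psi(j^rg(x),\mu)-F(x,\mu),$$

*simultaneously at all solutions of the form $(\bar x,\bar\mu)$. Here $r\ge0$, $\mu$ is a finite dimensional variable, $\Psi$ is a polynomial mapping, and $F$ is closed and definable.*

*Consequently, put $N=(r+1)(p+1)$ and let $g_t$ be a $p$-parameter family of class $C^{N+1}$. For almost every $Q\in\mathcal P_N$, the $N$-jet of $g_t+Q$ determines these quantities at every solution, for every $t$.*

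*Proof.* (i). Let $W$ consist of the points $(x,P,\kappa,\theta)$ with $(x,P)\in J^r$ and $\kappa,\theta>0$, such that $e=d(P(0),F(x))$ is finite and positive and

$$d(P(v),F(x+v))>\theta e\quad\text{whenever }\|v\|\le\kappa e^q.$$

It is definable because $q$ is rational.

Let $g$ be $C^{r+1}$, and let $j^rg(x)=(x,P)$ with $x$ near $\bar x$. For small $v$ with $\|v\|\le\kappa e^q$,

$$\|g(x+v)-P(v)\|\le c\|v\|^{r+1}\le c\,\kappa^{1/q}\,\|v\|^{r+1-1/q}\,e.$$

Since $r+1>1/q$, the right-hand side is $o(e)$ as $v\to0$. This is the only estimate on $g$ used in Lemma 2. The proof of that lemma therefore applies, with steps of length at most $\kappa e_i^q$ and with $\tau=\kappa/(1-(2\theta)^q)$. It gives

$$\operatorname{subreg}_qG(\bar x)=\sup\{\kappa>0:\ (\kappa,\theta)\in\Lambda_W(g,\bar x)\text{ for some }\theta>0\}.$$

Now apply Proposition 6(c).

(ii). Let $W$ consist of the points $(j,\mu,L,\kappa,\theta)$, with $j=(x,P)\in J^r$, such that $((x,\mu),\Psi(j,\mu))$ is $(L,\kappa,\theta)$-obstructed for $F$. If $g$ is $C^{r+1}$, the mapping $(x,\mu)\mapsto\Psi(j^rg(x),\mu)$ is $C^1$. Its derivative $\bar L$ at $(\bar x,\bar\mu)$ depends only on $j^{r+1}g(\bar x)$ and $\bar\mu$. By Lemma 2, the modulus at this point equals

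$$\sup\{\kappa>0:\ (\bar\mu,\bar L,\kappa,\theta)\in\Lambda_W(g,\bar x)\text{ for some }\theta>0\}.$$

Proposition 6(c) applies again.

The assertion on families follows from the case $k=p+1$, as in the proof of Theorem 8(i). □

**Corollary 12** *Let $K$ be a closed convex definable set with normal cone mapping $N_K$. Consider the programs*

$$\min f_t(x)\quad\text{subject to}\quad c_t(x)\in K,\qquad t\in\mathbb R^p,$$

*with data of class $C^{2p+3}$ in $(t,x)$. After almost every perturbation of $(f_t,c_t)$ by a polynomial in $x$ of degree at most $2p+2$, the following holds for every $t$ and every KKT pair $(\bar x,\bar\mu)$. The subregularity modulus of the KKT mapping*

$$(x,\mu)\mapsto\big(\nabla f_t(x)+Dc_t(x)^*\mu,\ c_t(x)-N_K^{-1}(\mu)\big)$$

*at this pair is determined by $\bar x$, $\bar\mu$ and the $(2p+2)$-jet of the data at $\bar x$. No constraint qualification is required.*

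*Proof.* Apply Theorem 11(ii) with $g=(f,c)$, $r=1$ and $F(x,\mu)=\{0\}\times N_K^{-1}(\mu)$. □
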